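\documentclass{article}

\usepackage{algorithm}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diam}{diam}

\title{For Which Losses Does PROXTONE Converge on Every Data Set?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shi's PROXTONE method~\cite{shi} minimizes a regularized finite sum by storing one quadratic model per sample and renewing a random one at each iteration. We determine the losses $\phi$ of a linear model for which the method, with exact Hessians and unit steps, converges almost surely for every data set, every strongly convex regularizer and every start. Under a mild growth assumption, they are exactly the losses with
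$\phi'(u)-\phi'(t)\le(\phi''(t)+\phi''(u))(u-t)$ for all $t<u$.
The convergence is then superlinear, and no condition relates the sample size to the conditioning. Other losses can be handled by limiting how far a stored margin moves, and we find the sharp limit. For logistic regression it is $4.3546\ldots$, whatever the data. The corresponding statements for the batch and cyclic methods are false, and the random method can need exponentially many iterations even in two variables. Finally, for logistic-type losses with margins in a range of width $D$, we prove that damping the stored margins gives a global rate of $1-\Omega(1/(n(1+D)))$ per iteration, independent of the condition number.
\end{abstract}

\section{Introduction and problem statement}
\label{sec:intro}

We study the fitting of a regularized linear model,
\begin{equation}\label{eq:problem}
\minimize_{x\in\R^p}\ f(x):=\frac1n\sum_{i=1}^n g_i(x)+h(x),\qquad g_i(x)=\phi_i(a_i^Tx).
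\end{equation}
Here $a_i\in\R^p$ is a training sample, $\phi_i$ is a differentiable convex loss, and $h$ is a strongly convex regularizer which may be non-smooth and may include constraints. We write $g=\frac1n\sum_i g_i$, and denote the minimizer and the minimum by $x^*$ and $f^*$. Examples are logistic, Huber and Poisson regression and the squared hinge support vector machine, with a ridge or elastic net penalty.

The proximal Newton method (Prox-N)~\cite{lee} replaces all the $g_i$ by their second order Taylor polynomials at the current point and minimizes the result. It converges quickly near $x^*$, and it relies on a line search to get there. Both the Taylor expansion and the line search read the whole data set.

Shi's PROXTONE~\cite{shi}, which builds on MISO~\cite{mairal} and SFO~\cite{sfo}, keeps a quadratic model of each $g_i$ and renews only one of them per iteration. Its analysis in~\cite{shi} requires each model's matrix to dominate $L_iI$, where $L_i$ is the Lipschitz constant of $\nabla g_i$. An exact Hessian meets this requirement only if it equals $L_iI$. The version with exact Hessians was later studied by Rodomanov and Kropotov~\cite{nim}, who proved local superlinear convergence for cyclic order, and by Kovalev, Mishchenko and Richt\'arik~\cite{sn}, who proved a local linear rate for random order. The global result of~\cite{nim} uses small steps that depend on the condition number. Yuan, Lazaric and Gower~\cite{snr} treat a relaxed version under a star-convexity assumption on an auxiliary function, and G\"urb\"uzbalaban, Ozdaglar and Parrilo~\cite{gop} analyze a different incremental Newton method with variable step sizes.

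A user chooses the loss, but has little control over the data or over the distance from the start to the solution. This suggests the following question.
\begin{quote}
\emph{For which losses does PROXTONE, with exact Hessians and unit steps, converge on every data set and from every start?}
\end{quote}
Our main result is that, under the growth assumption (G) below, the answer is one scalar inequality:
\begin{equation}\label{eq:secant}
\phi'(u)-\phi'(t)\ \le\ \bigl(\phi''(t)+\phi''(u)\bigr)(u-t)\qquad\text{for } t<u .
\end{equation}
This inequality says that the scalar proximal Newton method has no cycle of length two, whichever strongly convex regularizer is used. Such a cycle is therefore the only obstruction, in every dimension and for every number of samples. The result is particular to the random method: Prox-N with unit steps and the cyclic method can both fail for a loss that satisfies~\eqref{eq:secant}.

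The proof also covers a clipped version of the method, which needs~\eqref{eq:secant} only for nearby points. For logistic regression this gives a single-sample Newton method that is globally and superlinearly convergent, uses no function values, and has no parameter depending on the data. We then turn to speed. We show that the unmodified method can take time $2^{\Omega(n)}$ already for $p=2$, and that a damped version has a global linear rate free of the condition number.

The closest earlier work concerns the squared hinge loss with quadratic $h$. In that case PROXTONE is a randomized principal pivoting method for a linear complementarity problem. Almost sure termination of such methods is known~\cite{foniok,gugao}, and Morris~\cite{morris} showed that they can be very slow on non-symmetric P-matrix problems of growing dimension. Those arguments use the finiteness of the set of bases, which has no counterpart for a general loss. We borrow from Murty's least-index rule~\cite{murty} the idea of a nested order of updates. Our scalar lemma is a quantitative relative of Coppel's theorem~\cite{coppel} that the iterates of a continuous self-map of a compact interval converge if it has no cycle of length two. Limiting the change in the argument of each nonlinearity is a long-standing heuristic in circuit simulation~\cite{nagel}.

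Section~\ref{sec:method} gives the method in two equivalent forms. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

\subsection{Notations and Assumptions}

The function $h$ is proper, lower semi-continuous and $\mu$-strongly convex with $\mu>0$. We use the standard consequence that $(\xi-\xi')^T(x-x')\ge\mu\|x-x'\|^2$ whenever $\xi,\xi'$ are subgradients of a $\mu$-strongly convex function at $x,x'$.

A \emph{loss} is a convex, continuously differentiable $\phi:\R\to\R$ whose derivative is the integral of a piecewise continuous function $\phi''\ge0$. Thus $\phi''$ is locally bounded and has one-sided limits everywhere. At a jump, $\phi''$ is assigned one of its two limits. For the squared hinge loss $\phi(t)=\frac12(b-t)_+^2$ we take $\phi''(b)=0$. The Taylor model of $\phi$ at $t$ and its derivative are
\[
q(s;t)=\phi(t)+\phi'(t)(s-t)+\tfrac12\phi''(t)(s-t)^2,\qquad
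\ell(s;t)=\phi'(t)+\phi''(t)(s-t).
\]
Those of $\phi_i$ are $q_i$ and $\ell_i$. Inequality~\eqref{eq:secant} reads $\ell(u;t)\ge\ell(t;u)$. The \emph{safe radius} of $\phi$ is
\[
r^*(\phi)=\inf\{u-t:\ t<u\text{ and the pair }(t,u)\text{ violates~\eqref{eq:secant}}\},\qquad \inf\emptyset=\infty .
\]
So $r^*(\phi)=\infty$ exactly when~\eqref{eq:secant} holds for all pairs. Our growth assumption is the following.
\begin{itemize}
\item[(G)] Either every $\phi_i''$ has finite limits at $+\infty$ and $-\infty$, or $\dom h$ is bounded.
\end{itemize}
The usual losses with a Lipschitz derivative satisfy the first alternative. Finally, $\clip_r$ is the projection of $\R$ onto $[-r,r]$, and $\clip_\infty$ is the identity.

\section{The PROXTONE method for linear models}
\label{sec:method}

Algorithm~\ref{alg:one} is the method of~\cite{shi} with exact Hessians. That paper asks for positive definite matrices. This can be arranged by moving $\frac\mu2\|x\|^2$ from $h$ into each $g_i$, which does not change the iterates.

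\begin{algorithm}[H]
\caption{PROXTONE with exact Hessians}
\label{alg:one}
\textbf{Input}: $x^0\in\dom h$. Let $g_i^0$ be the second order Taylor polynomial of $g_i$ at $x^0$.

1: \textbf{for} $k=0,1,2,\ldots$

2: \quad Compute $x^{k+1}=\argmin_x\ \frac1n\sum_i g_i^k(x)+h(x)$.

3: \quad Draw $j$ uniformly from $\{1,\ldots,n\}$, independently of the past.

4: \quad Let $g_j^{k+1}$ be the Taylor polynomial of $g_j$ at $x^{k+1}$, and let $g_i^{k+1}=g_i^k$ for $i\ne j$.
\end{algorithm}

The model of $g_i$ is determined by one number, the margin $t_i=a_i^Tx$ at the point where it was formed. For $t\in\R^n$ put
\[
x(t)=\argmin_x\ \frac1n\sum_{i=1}^n q_i(a_i^Tx;t_i)+h(x),\qquad s_i(t)=a_i^Tx(t),\qquad s_i^*=a_i^Tx^* .
\]
Algorithm~\ref{alg:two} expresses the method through these stored margins and adds two parameters.

\begin{algorithm}[H]
\caption{PROXTONE in terms of stored margins}
\label{alg:two}
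\textbf{Input}: $x^0\in\dom h$, a radius $r\in(0,\infty]$ and a factor $\eta\in(0,1]$. Let $t_i^0=a_i^Tx^0$.

1: \textbf{for} $k=0,1,2,\ldots$

2: \quad Compute $x^{k+1}=x(t^k)$.

3: \quad Draw $j$ uniformly from $\{1,\ldots,n\}$, independently of the past.

4: \quad Set $t_j^{k+1}=t_j^k+\eta\,\clip_r(a_j^Tx^{k+1}-t_j^k)$, and $t_i^{k+1}=t_i^k$ for $i\ne j$.
\end{algorithm}

With $\eta=1$ and $r=\infty$ the two algorithms coincide. We call the case $r<\infty$ \emph{clipped} and the case $\eta<1$ \emph{damped}. The damped update is the proximal form of the relaxation in~\cite{snr}. Neither parameter changes the form of the subproblem in Step~2.

The optimality conditions for $x(t)$ and $x^*$ are
\[
-\frac1n\sum_i\ell_i(s_i(t);t_i)\,a_i\in\partial h(x(t)),\qquad -\frac1n\sum_i\phi_i'(s_i^*)\,a_i\in\partial h(x^*).
\]
Strong convexity of $h$ turns them into an inequality that we use in both convergence proofs:
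\begin{equation}\label{eq:monotone}
\frac1n\sum_{i=1}^n\bigl(\ell_i(s_i(t);t_i)-\phi_i'(s_i^*)\bigr)\bigl(s_i(t)-s_i^*\bigr)\ \le\ -\mu\|x(t)-x^*\|^2 .
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}

We begin with the answer to the question of Section~\ref{sec:intro}, stated for all clipping radii at once.

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg:two} with $\eta=1$.
\begin{enumerate}
\item[(i)] Assume (G). Suppose that $r<r^*(\phi_i)$ for all $i$, or that $r=r^*(\phi_i)=\infty$ for all $i$. Then, for every start $x^0\in\dom h$,
\[
\lim_{k\to\infty}\|x^k-x^*\|^{1/k}=0\quad\text{almost surely}.
\]
Moreover, there are $C<\infty$ and $\rho<1$, depending on the problem, $r$ and $x^0$, such that
\[
\E\|x^k-x^*\|+\E[f(x^k)]-f^*\le C\rho^k\quad\text{for all }k .
\]
\item[(ii)] Suppose that a loss $\phi$ has $r^*(\phi)<r\le\infty$. Then for every $n$ there are a problem satisfying (G), with all $\phi_i=\phi$, and a start such that $\inf_k\|x^k-x^*\|>0$ for every sequence of indices.
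\end{enumerate}
In particular, Algorithm~\ref{alg:one} converges almost surely, from every start, on every problem with loss $\phi$ that satisfies (G), if and only if~\eqref{eq:secant} holds for all $t<u$.
\end{theorem}

The safe radius is easy to compute for the common losses.
\begin{itemize}
\item If $\phi''$ is monotone, or first decreases and then increases, its mean over $[t,u]$ is at most $\max\{\phi''(t),\phi''(u)\}$. Hence $r^*=\infty$. This covers the squared hinge, squared $\epsilon$-insensitive and asymmetric least squares losses with any $h$. It covers the exponential, Poisson and $|t|^\alpha$ ($\alpha>2$) losses when $\dom h$ is bounded. Different losses may be mixed in one problem.
\item If $\sup\phi''\le2\inf\phi''$, then again $r^*=\infty$.
\item For the Huber loss with quadratic part $[-c,c]$, a pair violates~\eqref{eq:secant} exactly when $\phi''(t)=\phi''(u)=0$ and the two points are on opposite sides of the origin. Hence $r^*=2c$.
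\item For the logistic loss $\phi(t)=\log(1+e^t)$ we have $\phi'(t)=\frac12+\frac12\tanh\frac t2$ and $\phi''(t)=(2\cosh\frac t2)^{-2}$. Therefore
\[
\phi'(u)-\phi'(t)=2\sqrt{\phi''(t)\phi''(u)}\,\sinh\frac{u-t}2\le\bigl(\phi''(t)+\phi''(u)\bigr)\sinh\frac{u-t}2,
\]
with equality when $t=-u$. So $r^*=4.3546\ldots$ is the positive root of $\sinh(r/2)=r$. The method with $r=4.35$ solves every logistic regression problem with a strongly convex regularizer, from every start. The method with $r=4.36$ does not.
\end{itemize}

The constants $C$ and $\rho$ produced by our proof are very poor. The next theorem shows that no proof can give a bound polynomial in $n$ and independent of the data. It also shows that Theorem~\ref{thm:main}(i) fails if the indices are taken cyclically, or all at once as in Prox-N.

\begin{theorem}\label{thm:plane}
For every $n\ge60$ there is a problem with $p=2$, squared hinge losses $\phi_i(t)=\frac12(b_i-t)_+^2$ and a strongly convex quadratic $h$ for which the following hold from the start $x^0=0\neq x^*$.
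\begin{enumerate}
\item[(i)] For every $k$, the iterates of Algorithm~\ref{alg:one} satisfy
\[
\Pr\Bigl(\min_{i\le k}\|x^i-x^*\|<\tfrac12\|x^0-x^*\|\Bigr)\le k\,e^{-n/3500}.
\]
\item[(ii)] If all models are renewed at every iteration, or if they are renewed one at a time in a suitable fixed cyclic order, then $\|x^k-x^*\|\ge\frac12\|x^0-x^*\|$ for all $k$.
\end{enumerate}
\end{theorem}

These problems are extremely ill-conditioned, and the theorem is not a lower bound in terms of the condition number. Cycling of the batch iteration is a known phenomenon in active set methods; see~\cite{gugao} and its references. The main content is part (i), an exponential bound in a fixed dimension.

Theorem~\ref{thm:main} needs no information about the problem beyond the losses. If the range of the margins is also known, damping gives an explicit rate for losses that are generalized self-concordant in the sense of Bach~\cite{bach}. The logistic, exponential and Poisson losses satisfy the hypothesis below with $M=1$.

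\begin{theorem}\label{thm:damped}
Suppose that each $\phi_i$ is three times continuously differentiable with $|\phi_i'''|\le M\phi_i''$, and that $|a_i^T(x-x')|\le D$ for all $i$ and all $x,x'\in\dom h$. Run Algorithm~\ref{alg:two} with $r=\infty$ and $\eta=2/(2+3MD)$. Then, for every $n\ge1$, every start and every $k\ge0$,
\[
\E\|x^{k+1}-x^*\|^2\le\frac{3MD}{2\mu}\Bigl(1-\frac{2}{(2+3MD)\,n}\Bigr)^kV_0,
\]
where $V_0=(\nabla g(x^0)-\nabla g(x^*))^T(x^0-x^*)$.
\end{theorem}

Markov's inequality converts this into a guarantee for one run.

\begin{corollary}
In the setting of Theorem~\ref{thm:damped}, let $\epsilon>0$ and $\delta\in(0,1)$. Then $\Pr(\|x^{k+1}-x^*\|\le\epsilon)\ge1-\delta$ whenever
\[
k\ \ge\ n\Bigl(1+\frac{3MD}2\Bigr)\log\frac{3MD\,V_0}{2\mu\,\delta\,\epsilon^2}.
\]
\end{corollary}

The number of passes is linear in $MD$, although the curvature of a loss may vary by the factor $e^{MD}$ over the domain, and $\mu$ enters only through the logarithm. An unconstrained problem is covered by adding to $h$ the indicator of a ball known to contain $x^*$. Rates of this type are known for batch Newton methods with trust regions or gradient regularization~\cite{ksj,doikov}, and accelerated batch methods depend more mildly on $MD$~\cite{ball}. Theorem~\ref{thm:damped} obtains such a rate while evaluating the derivatives of one sample per iteration. The rate of~\cite{sn} is also free of the condition number, but it holds only near the solution.

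\section{Conclusions}
\label{sec:conclusions}

For linear models satisfying (G), convergence of PROXTONE on all data sets is decided by a scalar inequality on the loss. The shortest distance at which the inequality fails is the threshold for the clipping radius. The resulting convergence is superlinear, but the initial phase can be exponentially long. For logistic-type losses with bounded margins, damping gives an explicit global rate.

Several questions remain. We have not treated a clipping radius exactly equal to a finite $r^*$. We do not know whether (G) can be dropped, for instance for unconstrained Poisson regression. It would also be useful to find the analogue of~\eqref{eq:secant} for losses of several margins, such as the multinomial logistic loss, since our argument uses the order of the real line.

\appendix
\section*{Appendix}

We prove the three theorems in the order in which they were stated.

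\section{Proof of Theorem~\ref{thm:main}}

For part (i) we construct one finite sequence of indices that brings every relevant state close to the solution. Random sampling eventually produces this sequence, and a local argument then applies. Fix $\bar a>0$ with $\|a_i\|\le\bar a$ for all $i$, and let
\[
\Q_\delta=\{t\in\R^n:\|t-s^*\|_\infty\le\delta\}.
\]

\subsection*{Invariant boxes}

Define
\[
e_i(\tau)=|\ell_i(s_i^*;\tau)-\phi_i'(s_i^*)|=\Bigl|\int_\tau^{s_i^*}\bigl(\phi_i''(\tau)-\phi_i''(v)\bigr)\,dv\Bigr|,
\qquad
\omega(\delta)=\frac{\bar a^2}{\mu}\max_i\sup_{|\tau-s_i^*|\le\delta}e_i(\tau).
\]
In~\eqref{eq:monotone} substitute $\ell_i(s_i;t_i)=\ell_i(s_i^*;t_i)+\phi_i''(t_i)(s_i-s_i^*)$ and drop the non-negative terms $\phi_i''(t_i)(s_i-s_i^*)^2$. This gives
\begin{equation}\label{eq:error}
\|x(t)-x^*\|\le\frac{\bar a}\mu\max_ie_i(t_i),\qquad\text{and hence}\qquad t\in\Q_\delta\ \Longrightarrow\ s(t)\in\Q_{\omega(\delta)} .
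\end{equation}
Since $\phi_i''$ has one-sided limits at $s_i^*$, we have $\omega(\delta)=o(\delta)$ as $\delta\to0$. If every $\phi_i''$ has finite limits at $\pm\infty$, then $e_i$ is locally bounded and $e_i(\tau)=o(|\tau|)$ at infinity, so $\omega(\delta)=o(\delta)$ as $\delta\to\infty$ too. If instead $\dom h$ is bounded, then $s(t)$ is bounded uniformly in $t$. In both cases we can fix $R>0$ such that
\[
t^0\in\Q_R\qquad\text{and}\qquad s(t)\in\Q_R\ \text{ for all }t\in\Q_R .
\]
An update moves $t_j$ to a point between $t_j$ and $s_j(t)$. Thus no sequence of indices leads out of $\Q_R$.

Let $J_i=[s_i^*-R,s_i^*+R]$, and let $L>0$ bound $\phi_i''$ on $J_i$ for all $i$. Then
\begin{equation}\label{eq:lip}
|\phi_i'(s)-\ell_i(s;\tau)|\le L|s-\tau|\qquad(s,\tau\in J_i).
\end{equation}
If $r<\infty$, choose $\gamma\in(0,r]$ with $r+\gamma\le r^*(\phi_i)$ for all $i$. If $r=\infty$, let $\gamma=1$. In both cases every $\phi_i$ satisfies~\eqref{eq:secant} for all pairs with $u-t<r+\gamma$. Put
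\[
\nu=\frac{n\mu}{\bar a^2},\qquad\theta=\max\Bigl\{\frac L{L+\nu},\ 1-\frac\gamma{2R}\Bigr\}<1 .
\]

\subsection*{The scalar iteration}

The scalar Newton map need not be a contraction, or even continuous. It does, however, shrink every interval that it maps into itself. In the next lemma $t$ and $u$ are scalars.

\begin{lemma}\label{lem:scalar}
Fix $j$ and write $\ell=\ell_j$. Let $N:J_j\to\R$ satisfy
\begin{equation}\label{eq:scalar}
\bigl(\ell(N(t);t)-\ell(N(u);u)\bigr)\bigl(N(t)-N(u)\bigr)\le-\nu\bigl(N(t)-N(u)\bigr)^2\qquad(t,u\in J_j),
\end{equation}
and let $T(t)=t+\clip_r(N(t)-t)$. If $I=[\alpha,\beta]\subseteq J_j$ and $T(I)\subseteq I$, then $\diam T(I)\le\theta|I|$.
\end{lemma}

\begin{proof}
Take $t,u\in I$ with $d:=T(t)-T(u)>0$. If $d\le|I|-\gamma$, then $d\le\theta|I|$ because $|I|\le2R$. So assume that
\[
(\beta-T(t))+(T(u)-\alpha)=|I|-d<\gamma .
\]
Both terms on the left are non-negative. Hence $T(t)>\beta-\gamma\ge t-r$, so the step from $t$ is not clipped from below, and $N(t)\ge T(t)$. In the same way $N(u)\le T(u)$. Also
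\[
u-t\le(\beta-T(t))+(T(t)-t)<\gamma+r .
\]

We claim that $\ell(\beta;t)\ge\ell(\alpha;u)$. Recall that $\ell$ is non-decreasing in its first argument. If $t\ge u$, then $\ell(\beta;t)\ge\phi_j'(t)\ge\phi_j'(u)\ge\ell(\alpha;u)$. If $t<u$, then~\eqref{eq:secant} applies to this pair, and $\ell(\beta;t)\ge\ell(u;t)\ge\ell(t;u)\ge\ell(\alpha;u)$.

Now~\eqref{eq:scalar} and the claim give
\begin{align*}
\nu d\le\nu\bigl(N(t)-N(u)\bigr)&\le\ell(N(u);u)-\ell(N(t);t)\le\ell(T(u);u)-\ell(T(t);t)\\
&\le\ell(\alpha;u)-\ell(\beta;t)+L(T(u)-\alpha)+L(\beta-T(t))\le L(|I|-d).
\end{align*}
Thus $d\le\frac{L}{L+\nu}|I|\le\theta|I|$.
\end{proof}

\subsection*{A sequence of indices that works from every state}

A \emph{word} is a finite sequence of indices. To run a word is to perform Steps 2 and 4 of Algorithm~\ref{alg:two} with those indices.

\begin{lemma}\label{lem:word}
For every $j\in\{0,\ldots,n\}$ and $\epsilon>0$ there is a word in the letters $1,\ldots,j$ which, run from any $t\in\Q_R$, ends in a state $t'$ with $|t_i'-s_i(t')|\le\epsilon$ for all $i\le j$.
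\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ take the empty word. Let $j\ge1$. For $t\in\Q_R$ let $y(t)$ minimize
\[
F_t(x)=\frac1n\sum_{i<j}\phi_i(a_i^Tx)+\frac1n\sum_{i\ge j}q_i(a_i^Tx;t_i)+h(x).
\]
The point $y(t)$ depends only on $t_j,\ldots,t_n$. By the optimality condition for $x(t)$,
\begin{equation}\label{eq:subgrad}
\frac1n\sum_{i<j}\bigl(\phi_i'(s_i(t))-\ell_i(s_i(t);t_i)\bigr)a_i\in\partial F_t(x(t)).
\end{equation}
Strong convexity of $F_t$ and~\eqref{eq:lip} therefore give
\begin{equation}\label{eq:partial}
\|x(t)-y(t)\|\le\frac{\bar aL}\mu\max_{i<j}|t_i-s_i(t)|,
\end{equation}
where an empty maximum is zero. By~\eqref{eq:partial} and the induction hypothesis, for each $\delta>0$ there is a word $w_\delta$ in the letters $1,\ldots,j-1$ which takes every $t\in\Q_R$ to a state $t'$ with
\begin{equation}\label{eq:inner}
\max_{i<j}|t_i'-s_i(t')|\le\delta\qquad\text{and}\qquad|s_j(t')-a_j^Ty(t)|\le\delta .
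\end{equation}

Words in the letters $1,\ldots,j$ do not change $t_{j+1},\ldots,t_n$. Fix these coordinates, and let $N(\tau)$ be the value of $a_j^Ty(t)$ when $t_j=\tau\in J_j$. In~\eqref{eq:inner} we have $s_j(t')\in J_j$ and $\delta$ is arbitrary, so $N(J_j)\subseteq J_j$. The map $T$ of Lemma~\ref{lem:scalar} therefore also sends $J_j$ into itself.

The function $\Psi(x)=F_t(x)-\frac1nq_j(a_j^Tx;\tau)$ is $\mu$-strongly convex and does not depend on $\tau$. It has the subgradient $-\frac1n\ell_j(N(\tau);\tau)a_j$ at $y(t)$. Comparing two values $\tau,\tau'$, with minimizers $y,y'$, we obtain
\[
-\frac1n\bigl(\ell_j(N(\tau);\tau)-\ell_j(N(\tau');\tau')\bigr)\bigl(N(\tau)-N(\tau')\bigr)\ge\mu\|y-y'\|^2\ge\frac{\mu}{\bar a^2}\bigl(N(\tau)-N(\tau')\bigr)^2 .
\]
This is~\eqref{eq:scalar}.

Define compact intervals by
\[
I_0=J_j,\qquad I_{m+1}=J_j\cap[\inf T(I_m)-\delta,\ \sup T(I_m)+\delta].
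\]
We have $I_1\subseteq I_0$, and the recursion preserves inclusions, so the intervals are nested. Hence $T(I_m)\subseteq I_{m+1}\subseteq I_m$. Lemma~\ref{lem:scalar} gives $|I_{m+1}|\le\theta|I_m|+2\delta$, and so
\[
|I_m|\le2R\theta^m+\frac{2\delta}{1-\theta}.
\]
Choose $\delta\le\epsilon/2$ and $m$ so that the right side is less than $\min\{r,\epsilon/2\}$. This choice does not depend on the state.

Consider the word $w_\delta$ followed by the letter $j$. By~\eqref{eq:inner}, and because $\clip_r$ is $1$-Lipschitz, it replaces $t_j=\tau$ by a point of $J_j$ within $\delta$ of $T(\tau)$. After $m$ repetitions of this word, $t_j$ lies in $I_m$. Then $|T(t_j)-t_j|\le|I_m|<r$, so $T(t_j)=N(t_j)$ and $|N(t_j)-t_j|<\epsilon/2$. Run $w_\delta$ once more. By~\eqref{eq:inner}, the final state has all the required residuals at most $\epsilon$.
\end{proof}

\subsection*{Proof of part (i)}

Choose $\delta_0\in(0,R]$ such that $2\delta_0\le r$ and $\omega(\delta)\le\delta/2$ for all $\delta\le\delta_0$. Let $\delta\le\delta_0$ and $t\in\Q_\delta$. By~\eqref{eq:error}, clipping is inactive at $t$, and the updated coordinate lands within $\omega(\delta)$ of $s_j^*$. So $\Q_\delta$ is never left, and any word containing all $n$ letters takes $\Q_\delta$ into $\Q_{\omega(\delta)}$. This is the familiar local argument, as in~\cite{nim,sn}. Put $\delta_{m+1}=\omega(\delta_m)$. Then $\delta_m\le R2^{-m}$, and $\delta_m^{1/m}\to0$ because $\omega(\delta)=o(\delta)$.

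The derivation of~\eqref{eq:subgrad} and~\eqref{eq:partial} is also valid for $j=n+1$, where $F_t=f$ and $y(t)=x^*$. Hence a state $t'\in\Q_R$ with $\|t'-s(t')\|_\infty\le\epsilon$ satisfies
\[
\|t'-s^*\|_\infty\le(1+\bar a^2L/\mu)\,\epsilon .
\]
Lemma~\ref{lem:word} with $j=n$ therefore provides a word that takes all of $\Q_R$ into $\Q_{\delta_0}$. Append the letters $1,\ldots,n$ to it. Call the result $W$ and its length $\Lambda$.

Split the random indices into consecutive blocks of length $\Lambda$. The blocks are independent, and each equals $W$ with probability $\pi_0=n^{-\Lambda}$. Let $Z_k$ count the blocks equal to $W$ among the first $\lfloor k/\Lambda\rfloor$. When $Z_k\ge1$ we have $t^k\in\Q_{\delta_{Z_k-1}}$. Since $Z_k/k\to\pi_0/\Lambda>0$ almost surely, it follows that $\|t^k-s^*\|_\infty^{1/k}\to0$ almost surely. Moreover,
\[
\E\|t^k-s^*\|_\infty\le2R\,\E\,2^{-Z_k}=2R\,(1-\pi_0/2)^{\lfloor k/\Lambda\rfloor}.
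\]
By~\eqref{eq:error} and~\eqref{eq:lip},
\[
\|x^{k+1}-x^*\|\le\frac{\bar aL}{\mu}\|t^k-s^*\|_\infty .
\]
Finally, \eqref{eq:subgrad} with $j=n+1$ exhibits a subgradient of $f$ at $x^{k+1}$ of norm at most $2RL\bar a$. Hence $f(x^{k+1})-f^*\le2RL\bar a\,\|x^{k+1}-x^*\|$. This proves (i).

\subsection*{Proof of part (ii)}

Since $r^*(\phi)<r$, some scalars $t<u$ with $u-t<r$ violate~\eqref{eq:secant}. Set
\[
c=\frac{\ell(t;u)-\ell(u;t)}{u-t}>0,\qquad c'=-\ell(u;t)-cu .
\]
Then
\begin{equation}\label{eq:twocycle}
\ell(u;t)+cu+c'=0\qquad\text{and}\qquad\ell(t;u)+ct+c'=0 .
\end{equation}
Take $p=n$ and let $a_i$ be the $i$-th unit vector. Let $h(x)=\frac1n\sum_i(\frac c2x_i^2+c'x_i)$ on $[t,u]^n$ and $h=+\infty$ elsewhere. Start at $x^0=(t,\ldots,t)$.

The subproblem separates. By~\eqref{eq:twocycle}, the $i$-th coordinate of its solution is $u$ if the $i$-th stored margin is $t$, and is $t$ if that margin is $u$. Clipping is inactive, so the stored margins and the iterates stay in $\{t,u\}^n$. This finite set does not contain $x^*$. Indeed, here $x^*=s^*$, and $x(s^*)=x^*$ by~\eqref{eq:error}, whereas the map $x(\cdot)$ has no fixed point in $\{t,u\}^n$. \qed

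\section{Proof of Theorem~\ref{thm:plane}}

For the squared hinge loss, the model of sample $i$ is either $\frac12(b_i-a_i^Tx)^2$ or zero. We say that the sample is \emph{on} or \emph{off}. When it is renewed, it becomes on exactly if its residual $b_i-a_i^Tx$ at the current minimizer is positive. Our example has a long chain of samples that must be switched off in order, and two further samples that can switch the chain back on.

\subsection*{The construction}

Let $K=n-2$ and write $x=(u,y)$. We first choose $\lambda$ large, and then choose $\Omega$ large depending on $\lambda$. Put $\varepsilon=\lambda^{-2K-1}$ and
\[
n\,h(u,y)=\tfrac12u^2-y+\tfrac12\lambda^{-2K-2}y^2 .
\]
The samples are the \emph{links} $1,\ldots,K$ and two others, $\sA$ and $\sB$. Their residuals are
\[
\text{link }j:\ \ \lambda^{-j}\rho_j,\quad \rho_j=\lambda^{2j-1}-y+(-1)^ju;\qquad
\sA:\ \ -\Omega u;\qquad \sB:\ \ -\Omega(u+\varepsilon y).
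\]
All residuals are non-positive at the minimizer of $h$, so $x^*=(0,\lambda^{2K+2})$. At the start, all links are on and $\sA,\sB$ are off.

\begin{lemma}\label{lem:rules}
The numbers $\lambda$ and $\Omega$ can be chosen so that the following holds whenever the set $S$ of links that are on is non-empty. Let $l=\min S$.
\begin{enumerate}
\item[(a)] A renewed link $j$ becomes on exactly if $j>l$ or both $\sA$ and $\sB$ are on.
\item[(b)] If $\sA$ is renewed, it becomes on exactly if $\sB$ is on or $l$ is odd.
\item[(c)] If $\sB$ is renewed, it becomes on exactly if $\sA$ is off and $l$ is odd.
\item[(d)] The current minimizer $x$ satisfies $\|x-x^*\|\ge\frac12\|x^*\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\Omega\to\infty$, the current minimizer tends to the minimizer of the strongly convex quadratic
\[
P=nh+\frac12\sum_{j\in S}\lambda^{-2j}\rho_j^2,
\]
subject to $u=0$ if $\sA$ is on and to $u+\varepsilon y=0$ if $\sB$ is on. We first locate these limit points. Substitute $y=\lambda^{2l}Y$. For $j\in S$,
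\[
\lambda^{-2j}\rho_j=\lambda^{-1}-\lambda^{2l-2j}Y+(-1)^j\lambda^{-2j}u .
\]
So, as $\lambda\to\infty$, the partial derivatives of $P$ converge coefficientwise as affine functions of $(u,Y)$:
\[
\partial_yP\to Y-1,\qquad\partial_uP\to u-(-1)^lY .
\]
In each case below the limiting linear system is non-singular, so the solutions converge.
\begin{itemize}
\item If $\sA$ and $\sB$ are off, then $\nabla P=0$ and $(u,Y)\to((-1)^l,1)$. Also $\varepsilon y\to0$.
\item If only $\sA$ is on, then $u=0$ and $\partial_yP=0$. So $Y\to1$, and $u+\varepsilon y>0$ for large $\lambda$.
\item If only $\sB$ is on, then $u=-\lambda^{2l-2K-1}Y$ and $\partial_yP=\varepsilon\,\partial_uP$. So $(u,Y)\to(0,1)$, and $u<0$ for large $\lambda$.
\item If both are on, then $u=y=0$.
\end{itemize}
In the first three cases $\rho_j=\lambda^{2j-1}-\lambda^{2l}(1+o(1))$, which for large $\lambda$ is positive if $j>l$ and negative if $j\le l$. In the last case $\rho_j=\lambda^{2j-1}>0$. In all cases $y<2\lambda^{2K}<\frac12\lambda^{2K+2}$ for large $\lambda$.

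There are finitely many states, so one $\lambda$ serves for all of them. All the inequalities just obtained are strict, so they persist for a large finite $\Omega$. This proves (a) and (d).

For (b) and (c), add the term $\frac12(b-a^Tx)^2$ to a quadratic with Hessian $H\succ0$. This divides the value of $b-a^Tx$ at the minimizer by $1+a^TH^{-1}a>0$. The sign of a sample's residual can therefore be read in the state where that sample is off. The first and third cases then give (b), and the first and second give (c).
\end{proof}

\subsection*{Proof of part (i)}

By (d), it suffices to bound the probability that $S$ becomes empty within $k$ renewals. Let $F$ be the largest link that is off, with $F=0$ if there is none. Only link $l$ can be switched off, and $l\le F+1$. Hence $F$ increases only in steps of one, and just after each increase $S=\{F+1,\ldots,K\}$. If $S$ becomes empty, then $F=K$. Let $m=\lfloor K/2\rfloor\ge29$.

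\begin{lemma}\label{lem:reset}
Suppose $S=\{F_0+1,\ldots,K\}$ with $m<F_0\le K-3$, and let $\sA,\sB$ be in any state. With probability at least $1/486$, the value of $F$ falls to $m$ or below before it reaches $F_0+3$.
\end{lemma}

\begin{proof}
As long as $S$ has the form $\{l,\ldots,K\}$ and $\sA,\sB$ are not both on, only the three indices $l,\sA,\sB$ can change the state. Each is equally likely to be the next of the three to be drawn. By Lemma~\ref{lem:rules}, the following draws switch on both $\sA$ and $\sB$, where $l$ always denotes the current minimum.
\begin{itemize}
\item If only $\sB$ is on, draw $\sA$.
\item If both are off, draw $l$ if it is even, then $\sB$, then $\sA$.
\item If only $\sA$ is on, draw $l$ if it is odd, then $\sA$, and continue as in the previous case.
\end{itemize}
At most five draws are prescribed, and at most two links are switched off. So with probability at least $3^{-5}$ we reach a state with $\sA,\sB$ on and $F\le F_0+2<K$.

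From then until $\sB$ is drawn, both stay on, and every link that is drawn becomes on. Let $z=\lfloor m/4\rfloor$. The order in which $\sB,1,\ldots,m$ first appear is uniformly random. Hence, with probability $1-z/(m+1)\ge3/4$, at least $z$ of the links $1,\ldots,m$ are switched on before $\sB$ is drawn.

Consider the moment when the $z$-th of them is switched on. After it, $l\le m$ holds until the current minimum has been drawn $z$ times. During this period every link $j>m$ that is drawn becomes on and stays on. For a fixed $j>m$, the index $j$ and the current minimum are distinct and equally likely at each draw. So the probability that $j$ is not drawn in this period is $2^{-z}$. For $m\ge29$,
\[
(K-m)2^{-z}\le(m+1)2^{-\lfloor m/4\rfloor}\le\tfrac13 .
\]
Thus, with probability at least $2/3$, all links above $m$ become on, that is, $F\le m$. On the way $F$ never exceeds $F_0+2$. The three stages together have probability at least $3^{-5}\cdot\frac34\cdot\frac23=\frac1{486}$.
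\end{proof}

Say that an \emph{attempt} begins whenever $F$ rises from $m$ to $m+1$, and ends when $F\le m$ again. Apply Lemma~\ref{lem:reset} at the first times in an attempt at which $F$ equals $m+1,m+4,m+7,\ldots$, as long as this value is at most $K-3$. The number of these values is
\[
\Bigl\lfloor\frac{K-m-1}3\Bigr\rfloor\ge\frac n6-\frac43\ge\frac n7 .
\]
By the strong Markov property, an attempt reaches $F=K$ with probability at most $(1-\frac1{486})^{n/7}\le e^{-n/3500}$. At most $k$ attempts begin within $k$ renewals, and a union bound proves (i).

\subsection*{Proof of part (ii)}

Write $(l;X)$ for the state in which $S=\{l,\ldots,K\}$ and $X$ lists those of $\sA,\sB$ that are on. If all samples are renewed at once, Lemma~\ref{lem:rules} gives
\[
(1;\emptyset)\to(2;\sA\sB)\to(1;\sA)\to(2;\sA)\to(3;\emptyset)\to(4;\sA\sB)\to(1;\sA)\to\cdots .
\]
For the cyclic order $\sB,\sA,K,K-1,\ldots,1$, the states at the ends of successive passes are
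\[
(1;\emptyset)\to(1;\sA\sB)\to(2;\sA)\to(3;\emptyset)\to(1;\sA\sB)\to\cdots .
\]
Both sequences are eventually periodic, and link $K$ is never switched off. So (d) applies at every iteration. \qed

\section{Proof of Theorem~\ref{thm:damped}}

We use a symmetrized Bregman divergence between the stored and the optimal margins. Permenter~\cite{permenter} uses a divergence of this kind to analyze interior-point Newton steps. Let
\[
v_i(\tau)=\bigl(\phi_i'(\tau)-\phi_i'(s_i^*)\bigr)(\tau-s_i^*)\ge0,\qquad V(t)=\frac1n\sum_{i=1}^nv_i(t_i),
\]
so that $V(t^0)=V_0$. The set $\{a_i^Tx:x\in\dom h\}$ is an interval of length at most $D$. It contains $s_i^*$, every $s_i(t)$, and by induction every $t_i^k$.

Fix $t=t^k$, and put $d_i=s_i(t)-t_i$ and $w_i=\phi_i''(t_i)$. Since $v_i'(t_i)=w_i(t_i-s_i^*)+\phi_i'(t_i)-\phi_i'(s_i^*)$, expanding the product gives
\begin{equation}\label{eq:identity}
\bigl(\ell_i(s_i(t);t_i)-\phi_i'(s_i^*)\bigr)\bigl(s_i(t)-s_i^*\bigr)=v_i(t_i)+v_i'(t_i)d_i+w_id_i^2 .
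\end{equation}

Let $\tau$ lie between $t_i$ and $t_i+\eta d_i$. Then $|\tau-t_i|\le\eta D$ and $|\tau-s_i^*|\le D$. The hypothesis $|\phi_i'''|\le M\phi_i''$ and Gr\"onwall's inequality give
\[
\phi_i''(\tau)\le e^{\eta MD}w_i\le\frac{w_i}{1-\eta MD}=\frac{2+3MD}{2+MD}\,w_i .
\]
Therefore
\[
v_i''(\tau)=2\phi_i''(\tau)+\phi_i'''(\tau)(\tau-s_i^*)\le(2+MD)\,\phi_i''(\tau)\le\frac{2w_i}\eta .
\]
By Taylor's theorem,
\[
v_i(t_i+\eta d_i)\le v_i(t_i)+\eta v_i'(t_i)d_i+\eta w_id_i^2
=(1-\eta)v_i(t_i)+\eta\bigl(v_i(t_i)+v_i'(t_i)d_i+w_id_i^2\bigr).
\]
Average over $i$ and apply~\eqref{eq:identity} and~\eqref{eq:monotone}. The result is
\begin{equation}\label{eq:decrease}
0\le V(t+\eta d)\le(1-\eta)V(t)-\eta\mu\|x(t)-x^*\|^2 .
\end{equation}

The function $V$ is separable, and one uniformly chosen coordinate is updated. Hence
\[
\E[V(t^{k+1})\mid t^k=t]=\Bigl(1-\frac1n\Bigr)V(t)+\frac1nV(t+\eta d)\le\Bigl(1-\frac\eta n\Bigr)V(t),
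\]
and so $\E V(t^k)\le(1-\eta/n)^kV_0$. Inequality~\eqref{eq:decrease} also gives
\[
\mu\|x^{k+1}-x^*\|^2\le\Bigl(\frac1\eta-1\Bigr)V(t^k)=\frac{3MD}2\,V(t^k).
\]
Taking expectations completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem{coppel} W. A. Coppel. The solution of equations by iteration. \emph{Proceedings of the Cambridge Philosophical Society}, 51:41--43, 1955.

\bibitem{doikov} N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

\bibitem{foniok} J. Foniok, K. Fukuda, B. G\"artner, and H.-J. L\"uthi. Pivoting in linear complementarity: two polynomial-time cases. \emph{Discrete \& Computational Geometry}, 42:187--205, 2009.

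\bibitem{gugao} R. Gu and B. Gao. A random active set method for strictly convex quadratic problem with simple bounds. arXiv:2111.13941, 2021.

\bibitem{gop} M. G\"urb\"uzbalaban, A. Ozdaglar, and P. Parrilo. A globally convergent incremental Newton method. arXiv:1410.5284, 2014.

\bibitem{ksj} S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

\bibitem{sn} D. Kovalev, K. Mishchenko, and P. Richt\'arik. Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates. arXiv:1912.01597, 2019.

\bibitem{lee} J. D. Lee, Y. Sun, and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM Journal on Optimization}, 24:1420--1443, 2014.

\bibitem{mairal} J. Mairal. Optimization with first-order surrogate functions. In \emph{ICML}, 2013.

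\bibitem{morris} W. D. Morris, Jr. Randomized pivot algorithms for P-matrix linear complementarity problems. \emph{Mathematical Programming}, 92:285--296, 2002.

\bibitem{murty} K. G. Murty. Note on a Bard-type scheme for solving the complementarity problem. \emph{Opsearch}, 11:123--130, 1974.

\bibitem{nagel} L. W. Nagel. \emph{SPICE2: A Computer Program to Simulate Semiconductor Circuits}. PhD thesis, University of California, Berkeley, 1975.

\bibitem{permenter} F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. \emph{SIAM Journal on Optimization}, 33, 2023.

\bibitem{nim} A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. In \emph{ICML}, 2016.

\bibitem{shi} Z. Shi. Proximal stochastic Newton-type gradient descent methods for minimizing regularized finite sums. arXiv:1409.2979, 2014.

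\bibitem{sfo} J. Sohl-Dickstein, B. Poole, and S. Ganguli. Fast large-scale optimization by unifying stochastic gradient and quasi-Newton methods. In \emph{ICML}, 2014.

\bibitem{snr} R. Yuan, A. Lazaric, and R. M. Gower. Sketched Newton--Raphson. \emph{SIAM Journal on Optimization}, 32, 2022.

\end{thebibliography}

\end{document}
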